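# For Typical Top-$m$ Sets, One-Bit Output Weights Asymptotically Match Real Weights up to Vocabulary Size $m^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

The output projection matrix of a language model maps a $d$-dimensional embedding to $N$ logits. With Gaussian weights, it can prescribe the probabilities of about $d/(2\ln(N/d))$ most likely tokens. The best real weights raise this number to $d/2$, but the standard construction uses very high precision. We determine how much of this improvement survives when each weight is a $b$-bit integer and embeddings remain real. Suppose that $m\to\infty$, $N/m\to\infty$ and $1\le b\le\log_2^2m$. We ask that almost every set of $m$ tokens can be given arbitrary probability ratios and a total probability arbitrarily close to 1. The smallest dimension that allows this is

$$d=(1+o(1))\;m\,\max\left\{2,\ \frac{\log_2(N/m)}{b+\frac12\log_2m}\right\}.$$

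In particular, one-bit weights match real weights to leading order when $N\le m^2$. The lower bound holds even if the tokens only have to be ranked on top. The construction fails on at most an $\exp(-m/\log_2^8m)$ fraction of the sets.

## 1 Introduction

A language model produces its next-token distribution by applying an output projection matrix (OPM) and a softmax to an embedding. Since the embedding dimension $d$ is smaller than the vocabulary size $N$, most distributions are out of reach. This is the softmax bottleneck [20].

Basri and Jacobs [1] ask whether the bottleneck matters for the $m$ most likely tokens, and they give two answers. For a randomly chosen set of tokens, a Gaussian OPM can prescribe the probabilities for $m$ of order $d/\log N$. For the best possible OPM, a sign-rank argument shows that any $m\approx d/2$ tokens can be placed on top. At the size of GPT-2, these bounds are 26 and 383. The trained matrices in their experiments behave much like the random ones.

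A natural explanation for this gap is precision. The standard matrix attaining $d/2$ has rows $(j,j^2,\dots,j^d)$, whose entries have up to $d\log_2N$ bits. Stored weights have only a few bits each. So we ask how far the random-matrix bound can be improved by an OPM with $b$-bit weights. As in the random-matrix analysis and the experiments of [1], we measure success on a uniformly random set of $m$ tokens.

We find the answer, including its leading constant. Throughout, $\log$ is to base 2, and

$$D=\max\left\{2,\ \frac{\log(N/m)}{b+\frac12\log m}\right\}.\tag{1}$$

When $m\to\infty$, $N/m\to\infty$ and $b\le\log^2m$, a dimension of $(1+o(1))Dm$ is necessary and sufficient. The first term in (1) is the cost with real weights. The second shows that a $b$-bit column is worth $b+\frac12\log m$ bits. Quantization therefore has no leading-order cost up to $N=4^bm^2$.

For example, let $N=d^\alpha$ with $\alpha>1$ fixed. The best one-bit OPM handles almost all sets of size

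$$m=\frac{(1-o(1))\,d}{2\max\{1,\alpha-1\}},$$

and no fixed bit width does better. This exceeds the Gaussian threshold by a factor of order $\log d$.

The main contribution is the construction, given in Section 4. Section 5 proves the matching lower bounds by adapting two classical counting arguments. The results are asymptotic, and the construction covers almost all sets rather than all of them.

## 2 Prior Work

Giving $m$ tokens equal and maximal logits means exposing their rows as a face of the convex hull of all the rows. Cyclic polytopes do this for every set in dimension $2m$ [10]. Wang et al. [18] use them to determine the exact dimension needed for top-$m$ retrieval with real weights. For Gaussian rows and $N\gg d$, Donoho and Tanner [7] locate the threshold for a typical set at $m\approx d/(2\ln(N/d))$.

The same property governs the recovery of nonnegative sparse vectors by linear programming. In that setting, 0/1 matrices of dimension $O(m\log(N/m))$ come from expanders [3] and from independent random entries [13]. We know of no earlier construction with constant bit width that improves on this order for faces when $N\ge m^{1+\Omega(1)}$, even for typical sets. Ours saves a factor of order $\log m$ and has the optimal constant.

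A different restriction on the OPM is a large normalized margin [19]. Bangachev et al. [2] show that the optimal order of margin requires dimension $\Theta(m\log(N/m))$. We impose no margin. Zhou et al. [21] study the interaction between bit width and dimension empirically.

The quantity $2m\log(N/m)/\log m$ is familiar from coin weighing, where an unknown set is identified from the sum of its 0/1 rows [8, 6]. Our second lower bound is the variance argument from that literature. The detecting matrices of [14, 4] show that one 0/1 measurement can carry logarithmically many bits, and [11] gives efficient decoding of random sparse sets with the optimal order of measurements. In those problems the decoder may be nonlinear. An OPM has to single out the set with a linear function, and must also assign arbitrary real logits to its members.

Our construction borrows several ideas. Section 4.1 combines Gale's evenness condition [10] with lifting to a parabola. Section 4.2 uses a number system whose base is a matrix, as in [17]. Section 4.3 uses disjoint recovery sets, as in codes for private information retrieval [9], but adds the recovered copies over the integers.

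## 3 Preliminaries

An OPM is an $N\times d$ matrix $A$ with rows $\mathbf a_j$. An embedding $\mathbf x\in\mathbb R^d$ gives token $j$ a probability proportional to $\exp(\mathbf a_j^T\mathbf x)$. We view vectors in $\mathbb R^N$ as functions on tokens, and write $V(A)$ for the column space of $A$.

We call $A$ a *$b$-bit matrix* if its entries lie in $\{0,\dots,2^b-1\}$. Shifting or rescaling a column does not change the distributions that $A$ can produce. The definition therefore covers uniform grids with a separate scale and offset for each column, including $\pm1$ weights. It does not cover nonuniform codebooks or a separate scale for each row.

Let $S$ be a set of $m$ tokens, or an *$m$-set*.

- $A$ **selects** $S$ if some embedding gives each token in $S$ a strictly larger logit than each token outside $S$.
- $A$ **specifies** $S$ if, for all positive $(p_i)_{i\in S}$ summing to 1 and all $\delta\in(0,1)$, some embedding gives $S$ total probability at least $1-\delta$, divided exactly in proportion to the $p_i$.

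These are the properties studied in Sections 5 and 4.2 of [1], respectively. Specifying implies selecting: take equal $p_i$ and $\delta<1/(m+1)$.

To prove that $A$ specifies $S$, we verify two conditions on the space $V=V(A)$.

- **(I)** Every real function on $S$ is the restriction of an element of $V$.
- **(Z)** Some $f\in V$ is zero on $S$ and at least 1 elsewhere.

These suffice. By (I), choose $y\in V$ with $y(i)=\ln p_i$ on $S$. The logits

$$y-\big(\|y\|_\infty+\ln(N/\delta)\big)f\tag{2}$$

have exponentials equal to $p_i$ on $S$, and their remaining exponentials sum to at most $\delta$.

## 4 Quantized Matrices

In this section we construct the OPM. All $o(1)$ terms tend to zero as $m\to\infty$, uniformly in $N$ and $b$, and all implied constants are absolute.

**Proposition 1.** *Let $m$ be sufficiently large, $N>m$ and $1\le b\le\log^2m$. There is a $b$-bit $N\times d$ matrix with $d\le(1+o(1))Dm$ that specifies all but an $\exp(-m/\log^8m)$ fraction of the $m$-sets. Outside this exceptional fraction, the embedding can be chosen with*

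$$\|\mathbf x\|_\infty\le(2^bN)^{O(1)}\ln\frac{2}{\delta\min_ip_i}.\tag{3}$$

Bound (3) shows that the small weights are not paid for with exponentially large embeddings. Permuting the rows at random and taking a union bound gives the following.

**Corollary 1.** *After a uniformly random permutation of its rows, this matrix specifies any fixed $m$-set with probability at least $1-\exp(-m/\log^8m)$. For any family of fewer than $\exp(m/\log^8m)$ such sets, some row permutation specifies every member.*

We divide the vocabulary into blocks, each receiving a slowly growing number of tokens from $S$. Section 4.1 handles one block using about two integer coordinates per chosen token, each with about $\frac12\log(N/m)$ bits. Section 4.2 repacks these coordinates into digits of about $b+\frac12\log m$ bits. Section 4.3 simulates such digits with $b$-bit weights, using almost no extra columns. Section 4.4 deals with the few blocks where $S$ is badly placed, and Section 4.5 combines the parts.

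### 4.1 Specifying probabilities within a block

Fix integers $K\ge1$ and $C,T\ge2$. The tokens of a block are the triples $(c,u,v)$ with $1\le c\le C$, $1\le u,v\le T$ and $\gcd(u,v)=1$. We call $c$ the *cell* of the token. A cell contains at least $T^2/3$ tokens, because the number of noncoprime pairs is at most $\sum_{i\ge2}(T/i)^2<2T^2/3$.

Let $\gamma(t)=(1,t,\dots,t^{2K})$ and $F(u,v)=\lfloor T^3v^2/u\rfloor$. Since $F<T^6$, it has six digits in base $T$. Define

$$\mathbf w(c,u,v)=\big(u\gamma(2c-1)+v\gamma(2c),\ \text{the six digits of }F(u,v)\big)\in\mathbb Z^r,\qquad r=2K+7.$$

All entries lie between 0 and

$$W=2T(2C)^{2K}.$$

The point of using coprime pairs is that a cell holds on the order of $T^2$ tokens, while the entries grow only linearly in $T$.

**Proposition 2.** *Let $S_0$ consist of at most $K$ tokens of the block, all in different cells. The space of linear functions of $\mathbf w$ satisfies (I) and (Z) for $S_0$. The coefficients can be bounded by $(TC^K)^{O(1)}$, multiplied in (I) by the largest prescribed absolute value.*

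*Proof.* The function $F$ is linear in $\mathbf w$. So is

$$L_P(c,u,v)=uP(2c-1)+vP(2c)$$

for each polynomial $P$ of degree at most $2K$. Call a cell occupied if it meets $S_0$. By interpolation at no more than $2K$ nodes, $L_P$ can be made to equal any prescribed linear form in $(u,v)$ on each occupied cell. This proves (I).

For $(c_i,u_i,v_i)\in S_0$, put $\tau_i=v_i/u_i$ and $\theta_i=\{T^3v_i^2/u_i\}$, where braces denote the fractional part. Define

$$\phi_i(u,v)=T^3(2\tau_iv-\tau_i^2u)-\theta_iu/u_i.$$

Then

$$F(u,v)-\phi_i(u,v)=\frac{T^3(u_iv-v_iu)^2}{u_i^2u}-\Big\{\frac{T^3v^2}{u}\Big\}+\frac{\theta_iu}{u_i}.\tag{4}$$

This is zero at $(u_i,v_i)$. At any other coprime pair, $u_iv-v_iu$ is a nonzero integer, so the first term is at least 1. The fractional part is at most $1-1/T$. Hence (4) is at least $1/T$ there.

Choose $P$ so that $L_P=\phi_i$ on cell $c_i$ for every $i$, and set $h=T(F-L_P)$. This function vanishes on $S_0$ and is at least 1 on the other tokens of occupied cells.

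For the unoccupied cells, let

$$P_0(t)=\prod_i(t-2c_i+1)(t-2c_i).$$

Its roots come in consecutive pairs, so $P_0\ge1$ at every integer that is not a root. Thus $L_{P_0}$ is zero on occupied cells and at least 1 on the others. The function $h+(1+\|h\|_\infty)L_{P_0}$ proves (Z).

Finally, $P_0$ and the Lagrange polynomials for distinct integer nodes in $[1,2C]$ have coefficients bounded by $(2C+1)^{2K}$. The forms $\phi_i$ have coefficients bounded by $T^{O(1)}$. This gives the coefficient bound. $\square$

### 4.2 Sharing digits between coordinates

Writing each coordinate of $\mathbf w$ separately in a large base would round its length up to a whole number of digits. That would lose the constant in (1). The next proposition lets the coordinates share digits.

**Proposition 3.** *Let $n\ge r\ge1$ and $g\ge4$ be integers, and let $Q=g^r$. There is an integer $r\times n$ matrix $G$, with entries of absolute value at most $(g+1)^{n-r}$, such that every $\mathbf w\in\mathbb Z^r$ with $\|\mathbf w\|_\infty\le\frac12(g-1)^n$ can be written as*

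$$\mathbf w=G\mathbf z,\qquad\mathbf z\in\mathbb Z^n,\quad\|\mathbf z\|_\infty\le Q.$$

*Proof.* Let $B=gI-J$, where $J\mathbf e_i=\mathbf e_{i+1}$ for $i<r$ and $J\mathbf e_r=0$. In the operator norm induced by $\|\cdot\|_\infty$, we have $\|B\|\le g+1$ and $\|B^{-1}\|\le\sum_{i\ge1}g^{-i}=1/(g-1)$.

Modulo the lattice $B\mathbb Z^r$, we have $\mathbf e_i\equiv g^{i-1}\mathbf e_1$ and $Q\mathbf e_1\equiv0$. Starting from $\mathbf w_0=\mathbf w$, we can therefore write

$$\mathbf w_i=z_i\mathbf e_1+B\mathbf w_{i+1},\qquad z_i\in\{0,\dots,Q-1\},\quad\mathbf w_{i+1}\in\mathbb Z^r.$$

Here $\|\mathbf w_{i+1}\|_\infty\le(\|\mathbf w_i\|_\infty+Q)/(g-1)$. After $s=n-r$ steps,

$$\|\mathbf w_s\|_\infty\le\tfrac12(g-1)^r+\frac{Q}{g-2}\le Q.$$

Since $\mathbf w=\sum_{i<s}z_iB^i\mathbf e_1+B^s\mathbf w_s$, we may take $G=[\mathbf e_1,B\mathbf e_1,\dots,B^{s-1}\mathbf e_1\mid B^s]$. $\square$

### 4.3 Simulating large digits with small weights

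Suppose each token has one digit, and we want a separate feature for each block that equals the digit on that block and zero elsewhere. Storing these features directly takes one column per block, with large entries. Each row then has only one nonzero entry, and we can use the empty positions to spread it out.

Index the blocks by the points of the affine plane $\mathbb F_q^2$, where $q$ is prime. Let $\beta(j)$ be the block of token $j$, and let $\mathbf 1_\beta$ be the indicator function of block $\beta$.

**Proposition 4.** *Let $1\le\ell\le q$ and $H\ge1$ be integers, and let $z$ be a function from tokens to $\{0,\dots,\ell H\}$. There is a matrix with entries in $\{0,\dots,H\}$ and $q^2+\ell q$ columns such that, for every $\beta$, the function $z\mathbf 1_\beta$ is a combination of its columns with coefficients in $\{0,\pm1\}$.*

*Proof.* Fix $\ell$ directions, and consider only lines in these directions. Use one column for each of the $q^2$ points and one for each of the $\ell q$ lines.

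For token $j$, write $z(j)=\sum_Lz_L(j)$, where $L$ ranges over the $\ell$ lines through $\beta(j)$ and $z_L(j)\in\{0,\dots,H\}$. In row $j$, put $z_L(j)$ in the column of $L$ and in the column of each point of $L\setminus\{\beta(j)\}$. Put zero elsewhere. These lines meet only at $\beta(j)$, so no entry is assigned twice.

Given $\beta$, add the columns of the lines through $\beta$ and subtract the column of the point $\beta$. In row $j$ the result is

$$\sum_{L\ni\beta(j)}z_L(j)\Big(1[\beta\in L]-1[\beta\in L\setminus\{\beta(j)\}]\Big)=z(j)\,1[\beta=\beta(j)].\qquad\square$$

We will take $q^2$ slightly below $m$ and $\ell$ slightly below $q$. The number of columns grows by a factor of only $1+\ell/q$, while the range of a digit grows by a factor of $\ell=m^{1/2-o(1)}$. This is the source of the term $\frac12\log m$ in (1).

### 4.4 Handling the exceptional tokens

Proposition 2 does not apply to a block that receives too many tokens of $S$, or two in the same cell. Few tokens are affected, so we can afford a standard expander construction for them.

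**Proposition 5.** *For $1\le m'\le N/4$, there is a 0/1 matrix $E$ with $N$ rows and $O(m'\log N)$ columns such that $V(E)$ satisfies (I) and (Z) for every set $U$ of at most $m'$ tokens. The coefficients can be bounded by $N^{O(1)}$, multiplied in (I) by the largest prescribed absolute value.*

*Proof.* We use two facts from [3]. First, there is a 0/1 matrix of this size, with the same number $\Delta\ge1$ of ones in each row, in which any $t\le2m'$ rows have ones in at least $3\Delta t/4$ columns. Second, any such matrix satisfies

$$\|E^T\boldsymbol\xi\|_1\ge\tfrac12\Delta\|\boldsymbol\xi\|_1\tag{5}$$

for all $\boldsymbol\xi$ with at most $2m'$ nonzero entries.

Let $\Gamma$ be the set of columns in which some row of $U$ has a one. Let $U'\supseteq U$ consist of the rows whose ones all lie in $\Gamma$. Since $|\Gamma|\le\Delta m'$, expansion gives $|U'|<2m'$. The sum $f_0$ of the columns outside $\Gamma$ is zero on $U'$ and at least 1 elsewhere.

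By (5) and the duality of $\ell_1$ and $\ell_\infty$, every function $y$ on $U'$ is the restriction of some $E\mathbf x$ with $\|\mathbf x\|_\infty\le2\|y\|_\infty$. This proves (I). It also gives $h\in V(E)$ equal to 0 on $U$ and to 1 on $U'\setminus U$. Then $h+(1+\|h\|_\infty)f_0$ proves (Z), with the stated coefficient bound. $\square$

### 4.5 Specifying the top-$m$ probabilities

*Proof of Proposition 1.* Write $\lambda=\log m$, $\Lambda=b+\lambda/2$ and $H=2^b-1$. By Bertrand's postulate, there is a prime $q$ such that $k=m/q^2$ lies in $[\sqrt\lambda,4\sqrt\lambda]$. Set

$$K=\lceil k+k^{2/3}\rceil,\quad C=\lceil\lambda^5\rceil,\quad T=\big\lceil\sqrt{N/m}\,\big\rceil,\quad\ell=\lfloor q/\lambda\rfloor,\quad m'=\lceil m/\lambda^3\rceil.$$

Take $q^2$ copies of the block of Section 4.1. The total number $N'$ of tokens satisfies

$$N\le q^2CT^2/3\le N'\le4CN.$$

It suffices to prove (I) and (Z), with the stated failure probability, for this larger vocabulary. Indeed, keep a uniformly random set of $N$ rows. Deleting rows outside $S$ preserves both conditions, and a random $m$-set of the kept rows is uniform among all $m$-sets. So some choice of $N$ rows has no larger failure probability.

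**The matrix.** Let $r$ and $W$ be as in Section 4.1. Put $g=\lfloor(\ell H/2)^{1/r}\rfloor$ and $Q=g^r$, so that $2Q\le\ell H$. We have $\log(\ell H/2)=\Lambda-O(\log\lambda)$ and $r=(2+o(1))k=\Theta(\sqrt\lambda)$. Hence $g\to\infty$, and

$$r\log(g-1)\ge\log(\ell H/2)-r=(1-o(1))\Lambda.\tag{6}$$

Let $n\ge r$ be the least integer with $(g-1)^n\ge2W$. By Proposition 3, the vector of token $j$ can be written as $\mathbf w(j)=G\mathbf z(j)$, where the $n$ digits $z_t(j)$ lie in $[-Q,Q]$.

The matrix $A$ has three groups of columns:

1. For each of the $n$ digits, the matrix of Proposition 4 for the function $z_t+Q$.
2. The $q^2$ block indicators.
3. The matrix $E$ of Proposition 5, with parameters $N'$ and $m'$.

This is a $b$-bit matrix. The first two groups give $z_t\mathbf 1_\beta\in V(A)$ for all $t$ and $\beta$. Applying $G$, we see that $V(A)$ contains every function that is linear in $\mathbf w$ on one block and zero on all other blocks.

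**The dimension.** By (1),

$$\log(2W)=\tfrac12\log(N/m)+O(\sqrt\lambda\log\lambda)\le(D/2+o(1))\Lambda.$$

Together with (6) and $D\ge2$, this gives

$$n\le\max\{r,\ 1+(1+o(1))rD/2\}\le(1+o(1))Dk.$$

The first group thus has $nq^2(1+\ell/q)\le(1+o(1))Dm$ columns. The second has $m/k=o(m)$. For the third, $b\le\lambda^2$ implies $\log N'=O(D\Lambda)=O(D\lambda^2)$, so it has $O(Dm/\lambda)$ columns. In total, $d\le(1+o(1))Dm$.

**The sets that are specified.** Given $S$, call a block *good* if it contains at most $K$ tokens of $S$, all in different cells. Otherwise call it *bad*. Let $U$ be the set of tokens of $S$ in bad blocks. We claim that (I) and (Z) hold whenever $|U|\le m'$.

For (I), first match the prescribed values on $U$ using Proposition 5. Then correct the values in each good block using Proposition 2. Each correction is zero outside its own block.

For (Z), use Proposition 5 to obtain a function that is zero on $U$ and at least 1 elsewhere. Correct it in each good block so that it vanishes on all of $S$, and call the result $h$. On bad blocks, $h$ is still at least 1 outside $S$. For each good block $\beta$, let $f_\beta$ be the function given by (Z) in Proposition 2, extended by zero. Then

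$$f=h+(1+\|h\|_\infty)\sum_{\beta\text{ good}}f_\beta$$

is zero on $S$ and at least 1 elsewhere. This proves the claim.

**The size of the embedding.** The quantities $T$, $C^K$, $W$, $Q$, $N'$ and $d$ are all at most $(2^bN)^{O(1)}$. So are the entries of $G$, because minimality of $n$ gives

$$(g+1)^{n-r}\le(g-1)^{2(n-r)}\le(2W)^2.$$

The preceding argument has a fixed number of stages. By the bounds in Propositions 2–5, each stage increases the coefficient bound by at most a factor of $(2^bN)^{O(1)}$. Substituting into (2) gives (3).

**The failure probability.** Draw the tokens of $S$ one at a time without replacement, and condition on the first. Its block can be bad in three ways.

- At least $K$ other tokens fall in the block. Their number is hypergeometric with mean at most $k$. The Chernoff bound, which also holds without replacement [12], bounds the probability by $\exp(-k^{1/3}/3)$.
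- Another token falls in the cell of the first. This has probability at most $m/(q^2C)=k/C$.
- Two tokens fall in some other cell of the block. This has probability at most $C\binom m2\big(2/(q^2C)\big)^2\le2k^2/C$.

The three bounds sum to $O(\lambda^{-4})$. By symmetry, $\mathbb E|U|=O(m/\lambda^4)\le m'/2$.

Adding one token to a set increases $|U|$ by an amount between 0 and $K+1$. Exchanging one token for another therefore changes $|U|$ by at most $K+1$. Given the earlier draws, the completions for two values of the next draw can be coupled by transposing those two tokens. The resulting sets differ by at most one exchange. So the Doob martingale of $|U|$ has differences bounded by $K+1$, and the Azuma–Hoeffding inequality gives

$$P(|U|>m')\le\exp\left(-\frac{(m'/2)^2}{2m(K+1)^2}\right)=\exp\big(-\Omega(m/\lambda^7)\big)\le\exp(-m/\lambda^8).\qquad\square$$

## 5 Minimal embedding dimension

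We now show that neither term in (1) can be reduced. Both bounds hold for the weaker task of selecting a set.

The sign-rank bound of [1] concerns matrices that select every $m$-set, so it does not exclude a smaller dimension when some failures are allowed. We obtain a counting version from the sampling method of Clarkson and Shor [5]. We also use McMullen's Upper Bound Theorem [15, 16], in the form that a $d$-dimensional polytope with at most $N$ vertices has at most $2\binom N{\lfloor d/2\rfloor}$ facets.

**Proposition 6.** *Let $1\le d,m<N$. A real $N\times d$ matrix selects at most $2^{2d+m+1}\binom N{\lfloor d/2\rfloor}$ sets of size $m$.*

*Proof.* Selection is defined by strict inequalities. We may therefore perturb the rows so that any $d+1$ of them are affinely independent, without losing any selected set. Call an oriented hyperplane *shallow* if it passes through $d$ rows and has at most $m$ rows strictly on its positive side.

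Suppose $S$ is selected. The affine functions that are nonnegative on $S$ and nonpositive on the other rows form a nonzero pointed polyhedral cone in $\mathbb R^{d+1}$. An extreme ray of this cone vanishes on exactly $d$ rows and defines a shallow hyperplane. The set $S$ consists of the rows on its positive side and a subset of the $d$ rows on it. Each shallow hyperplane thus accounts for at most $2^d$ selected sets.

Now keep each row independently with probability $1/2$. For a given shallow hyperplane, with probability at least $2^{-d-m}$ we keep its $d$ rows and no row on its positive side. If more than $d$ rows are kept, the hyperplanes with this property support distinct facets of their convex hull. If at most $d$ rows are kept, there are at most two such oriented hyperplanes. Taking expectations, the number of shallow hyperplanes is at most $2^{d+m}\cdot2\binom N{\lfloor d/2\rfloor}$. $\square$

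The second bound uses the fact that the weights are small integers, following the coin-weighing argument of [8, 6].

**Proposition 7.** *For every $t\ge1$, the fraction of $m$-sets selected by a $b$-bit $N\times d$ matrix is at most*

$$\frac1t+\frac{\big(5\cdot2^b\sqrt{tm}\big)^d}{\binom Nm}.$$

*Proof.* Let $\sigma(S)=\sum_{i\in S}\mathbf a_i\in\mathbb Z^d$. If $\mathbf x$ selects $S$, then $S$ is the only $m$-set maximizing $\mathbf x^T\sigma(S)$. Distinct selected sets therefore have distinct sums.

For a uniformly random $S$, each coordinate of $\sigma(S)$ has variance at most $m4^b/4$. Put $R=2^b\sqrt{tm}$. By Markov's inequality, all but a $1/t$ fraction of the sets have their sums within distance $R\sqrt d/2$ of the mean.

The unit cubes centered at the integer points of this ball have disjoint interiors and lie in a ball of radius $R\sqrt d$. The latter has volume at most $(\sqrt{2\pi e}\,R)^d\le(5R)^d$, which bounds the number of these points. $\square$

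Combining the bounds with Proposition 1 gives the main result.

**Corollary 2.** *Fix $\kappa\in(0,1)$. Let $d^*$ be the least dimension of a $b$-bit OPM that specifies at least a fraction $\kappa$ of the $m$-sets. If $m\to\infty$, $N/m\to\infty$ and $1\le b\le\log^2m$, then*

$$d^*=(1+o(1))\;m\,\max\left\{2,\ \frac{\log(N/m)}{b+\frac12\log m}\right\}.$$

*The same holds with "selects" in place of "specifies". For real matrices, both minimal dimensions are $(2+o(1))m$.*

*Proof.* Proposition 1 gives the upper bound. For real matrices, use the rows $(j,\dots,j^{2m})$. Up to an additive constant, which softmax ignores, their logits include every polynomial in $j$ of degree at most $2m$. Interpolation gives (I), and $\prod_{i\in S}(j-i)^2$ gives (Z).

For the lower bounds, fix $\epsilon\in(0,1)$. If $d\le2(1-\epsilon)m$, Proposition 6 bounds the selected fraction by

$$2^{5m+1}\,\frac{\binom N{\lfloor d/2\rfloor}}{\binom Nm}\le2^{5m+1}\Big(\frac m{N-m}\Big)^{\epsilon m}=o(1).$$

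If $d\le(1-\epsilon)m\log(N/m)/(b+\frac12\log m)$, apply Proposition 7 with $t=\log m$. Then

$$\big(5\cdot2^b\sqrt{tm}\big)^d=2^{(1+o(1))d(b+\frac12\log m)}\le(N/m)^{(1-\epsilon/2)m}.$$

Since $\binom Nm\ge(N/m)^m$, the selected fraction is again $o(1)$. $\square$

For polynomial vocabularies, the result can be stated as a threshold for $m/d$.

**Corollary 3.** *Fix $\alpha>1$, $\rho>0$ and a bit width $b\ge1$. Let $N=\lceil d^\alpha\rceil$ and $m=\lfloor\rho d\rfloor$, with $d\to\infty$, and put*

$$\rho^*=\frac1{2\max\{1,\alpha-1\}}.$$

*If $\rho<\rho^*$, some one-bit OPM specifies a $1-o(1)$ fraction of the $m$-sets. If $\rho>\rho^*$, every $b$-bit OPM selects an $o(1)$ fraction.*

*Proof.* For any fixed bit width, $D\to1/\rho^*$. If $\rho<\rho^*$, apply Proposition 1 with one bit and pad with zero columns. If $\rho>\rho^*$, one of the two estimates in the proof of Corollary 2 applies. $\square$

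## 6 Conclusions

For typical token sets, limited weight precision does not explain the asymptotic gap between random and optimal OPMs. When $m\ll N\le m^2$, one bit per weight already gives the optimal dimension $(2+o(1))m$. For larger vocabularies and up to $\log^2m$ bits, (1) gives the exact leading-order cost of uniform quantization.

The sizes of GPT-2 and Llama2-7B satisfy $N\le(d/2)^2$, which places them in the first regime of (1). Our lower-order terms are large at those sizes, however, so we give no numerical guarantee for these models. We also make no claim that training finds such matrices. The lower bounds apply equally to matrices that must specify every $m$-set, but our construction does not settle whether that stronger requirement can be met in the same dimension.
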